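\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\eps}{\varepsilon}

\title{Bayesian Multi-Armed Bandits with Arbitrary Feedback Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Bayesian multi-armed bandit problem with horizon $T$ when outcomes are learned late. Constant factor approximations were known for fixed delays of order at most $T/\log T$. We remove this restriction, and give a polynomial time $O(1)$ approximation when each arm has its own arbitrary delay distribution. The same holds for delayed conversions with success probabilities at most $1/2$, where failures are never reported. We do not relax the horizon; with long delays, a slight relaxation can multiply the optimum by $\Omega(T)$.

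The algorithm rests on a structural theorem that holds for every time-invariant form of feedback, including censored, partial and outcome-dependent reports. Any policy is matched within an absolute constant by one that runs each arm on its own observations and settles conflicts by a fixed priority rule.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Bandit problems with many arms are tractable mainly because the arms can be planned separately. Delayed feedback, studied since Anderson~\cite{Anderson}, threatens this separation. An arm's state changes while the arm is idle, and the worth of a play depends on whether its result returns in time to be used.

Guha, Munagala and P\'al~\cite{GMP} asked whether delayed bandits still have near optimal policies that decompose across arms and can be computed efficiently. They proved that this is so for fixed delays $\delta_i=o(T/\log T)$.\footnote{They also announce, without proof, an extension to $O(T/\log\log T)$.} Guha and Munagala~\cite{GM13} obtained an $O(1)$ approximation for $\delta_i\le T/(48\log T)$. Recently Guha~\cite{Guha26} obtained a factor tending to $2$ when the largest delay $\delta$ satisfies $\delta\log\delta=o(T)$. In all of these results the horizon holds enough rounds of feedback for an arm to keep doubling its sample size until the delay stops mattering. They do not cover a campaign or trial that lasts for only a few rounds, or delays that are random and heavy tailed. We answer the question of~\cite{GMP} for all delays.

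\subsection{Problem Statement and Motivating Examples}
There are $n$ independent arms and $T$ steps, numbered $0,\dots,T-1$. At most one arm is played in each step. Arm $i$ has a hidden parameter $\theta_i$, drawn from a known prior. Given $\theta_i$, its plays produce i.i.d.\ {\em records}. A record consists of a reward $X\ge0$ with finite mean and messages $o(1),o(2),\dots$. If the play is made at step $t$, then $o(s)$, labelled with that play, is delivered just before step $t+s$. The reward and the messages may have any joint law. We call this {\bf stationary feedback}, since the law does not depend on $t$.

A policy sees only the delivered messages and its own coins. From arm $i$ it earns the sum of the rewards, reported or not, capped at a budget $B_i\in(0,\infty]$. Let $OPT$ be the supremum of the expected total earnings. Three cases are of particular interest.

\medskip\noindent{\bf 1. Independent Delays:} A play has an outcome, which determines its reward. The outcome is reported after a delay $D\in\{1,2,\dots,\infty\}$ that is independent of everything else and has a known distribution function $F_i$. Reports may overtake each other or be lost. The problem of~\cite{GMP} is the case where $D$ is a constant for each arm.

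\medskip\noindent{\bf 2. Delayed Conversions:} A play succeeds with probability $\theta_i$, and then earns a fixed bid. A success is reported after an independent delay with distribution function $F_i$. A failure is never reported, so silence is ambiguous. This is a standard model of pay-per-conversion advertising~\cite{Chapelle,VCP}.

\medskip\noindent{\bf 3. Outcome-Dependent Delays:} Each outcome of each arm has its own known delay distribution. In a clinical trial, for example, bad outcomes may surface sooner than good ones.

\subsection{Our Results and Techniques}
Call a policy {\bf decomposable} if each arm requests plays using only its own messages and coins, and a fixed priority rule decides which request is served. We prove the following.

\begin{itemize}
\item In Section~\ref{sec:sched} we prove the {\em Scheduling Theorem}. Single-arm policies that together make at most one play per step {\em in expectation} can be run together, with each losing only a constant factor. Hence decomposable policies are within an absolute constant of $OPT$ under every stationary feedback model (Theorem~\ref{thm:decomp}).

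\item In Section~\ref{sec:alg} we compute such a policy in polynomial time for independent delays, and for delayed conversions with $\theta_i\le1/2$ (Theorem~\ref{thm:main}). Nothing is assumed about the $F_i$. For outcome-dependent delays with a bounded number of outcomes, we obtain an $O(1)$ approximation in quasi-polynomial time.

\item In Appendix~\ref{sec:alloc} we remove the delay restriction from the budgeted allocation result of~\cite{GMP} as well.
\end{itemize}

Our constants are large and we have not optimized them. For short fixed delays the factors in~\cite{GM13,Guha26} are better.

With long delays, a relaxation that bounds only the total number of plays has gap $\Omega(\sqrt T)$; see Section~\ref{sec:decomp}. We therefore use one constraint per step, and this creates two difficulties.

The first is rounding. An arm that has to wait shifts all of its later requests, and the shifted requests may then collide at times where the relaxation promises nothing. We group plays into batches of doubling size, launch each batch at a randomized moment, and serve small batches first. We bound the resulting cascades by a downward induction on the number of arms whose randomness has been fixed.

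The second is computation. Even a single arm with $\log T$ batches has $T^{\Theta(\log T)}$ possible launch schedules. We show that for any prices on the steps, polynomially many schedules suffice. A launch is described by how much information it waits for and by how much it is willing to pay. After rounding, both sequences together take only logarithmically many bits.

\subsection{Other Related Work}
We take two ideas from~\cite{GMP}. One is to account for reward conditionally on $\theta_i$, as in their Truncation Theorem, so that a constant fraction of the plays on each path gives a constant fraction of the reward. The other is to make plays early and withhold their results from a simulated policy. Doubling appears in~\cite{GM13}, and randomized doubling is classical in online algorithms~\cite{KRT}. Time-indexed relaxations were used by Gupta et al.~\cite{GKMR} and Ma~\cite{Ma} for Markovian bandits, whose arms do not change while idle.

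Eick~\cite{Eick} analyzed a two-armed Bayesian bandit with delayed responses, and Caro and Yoo~\cite{CY} proved indexability for delays that do not cross. Regret bounds are known for very general delays~\cite{JGS,VCP,LSKM,WW}. These bounds are additive, and give no approximation ratio when the arms are numerous or rewards are rare.

\section{Preliminaries}
\label{sec:prelim}
We draw the records of each arm in advance, and give the $m$-th record on this {\em tape} to the arm's $m$-th play. We drop the index $i$ when only one arm is involved.

\medskip\noindent{\bf Input.} The input format matters only in Section~\ref{sec:alg}. We are given $F_i(1),\dots,F_i(T)$, and we set $F_i(s)=0$ for $s\le 0$. For independent delays the prior is given, as in~\cite{GMP}, by a DAG $\Ss_i$ of posterior states of depth $T$. Its edges carry outcomes and their predictive probabilities. A state determines the posterior, the number of outcomes seen and, if $B_i<\infty$, their total reward. For the other two models, $\Ss_i$ is the finite support of the prior. Polynomial time means polynomial in $n$, $T$ and the sizes of the $\Ss_i$. Arithmetic operations, exponentials and random draws have unit cost.

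\medskip\noindent{\bf Budgets.} Let $S_m=X_1+\dots+X_m$, and for a fixed integer $m$ let
\[ h(\theta,m)=\E[\min\{B,S_m\}\mid\theta]. \]
This function is nondecreasing and subadditive in $m$. The next lemma is a standard type of decoupling inequality (see~\cite{dlPG}). It shows that only the joint law of $\theta$ and the number of plays matters.

\begin{lemma}
\label{lem:decouple}
If a policy plays an arm $N$ times, then $\frac12\E\,h(\theta,N)\le\E\min\{B,S_N\}\le2\,\E\,h(\theta,N)$.
\end{lemma}
\begin{proof}
Given $\theta$, draw an independent copy $X'_1,X'_2,\dots$ of the rewards, with partial sums $S'_m$. Then $\E\min\{B,S'_N\}=\E\,h(\theta,N)$. With $b_m=(B-S'_{m-1})^+$, telescoping gives
\[ \min\{B,S_N+S'_N\}\le\sum_{m\le N}\min\{X_m,b_m\}+\sum_{m\le N}\min\{X'_m,b_m\}. \]
The event $N\ge m$ is determined by the first $m-1$ records, the other arms and the coins. So the two sums have the same expectation. The second sum equals $\min\{B,S'_N\}$, which proves the upper bound. Taking $b_m=(B-S_{m-1})^+$ instead proves the lower bound.
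\end{proof}

\noindent{\bf Single-arm Policies.} A single-arm policy $\Pp$ uses the messages of one arm and private coins. We allow it to make {\em any number of plays in one step}. In return, it gets credit only for plays that leave some room before the horizon.

\begin{definition}
Let $t_1\le t_2\le\cdots$ be the steps of the plays of $\Pp$. Play $m$ is {\em timely} if $t_m+2(m-1)\le T-1$. The timely plays form a prefix; let $K$ be their number. The {\em value} of $\Pp$ is $V(\Pp)=\E\,h(\theta,K)$. Its {\em load} $x(\Pp,t)$ is its expected number of plays at step $t$.
\end{definition}

Note that $K\le H:=\lceil T/2\rceil$. Our relaxation ranges over one randomized single-arm policy per arm:
\[ LP=\sup\Big\{\sum_iV(\Pp_i)\ \Big|\ \sum_ix(\Pp_i,t)\le1\ \text{ for all }t\Big\}. \]

\begin{lemma}
\label{lem:relax}
For every policy there is a feasible solution $\{\Pp_i\}$ such that the policy's expected earnings from arm $i$ are at most $6V(\Pp_i)$. In particular $OPT\le6\,LP$.
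\end{lemma}
\begin{proof}
Let $\Pp_i$ run the policy, simulating all other arms with private coins. The loads sum to at most $1$ at each step. If $\Pp_i$ makes $N$ plays, they are at distinct steps, so $t_m\le T-1-(N-m)$. Play $\lceil N/3\rceil$ is therefore timely, and $h(\theta,N)\le3h(\theta,K)$. Now apply Lemma~\ref{lem:decouple}.
\end{proof}

\section{The Scheduling Theorem}
\label{sec:sched}
In this section the feedback is any stationary feedback.

\begin{theorem}[The Scheduling Theorem]
\label{thm:sched}
Suppose that $\sum_ix(\Pp_i,t)\le1$ for all $t$. Then there is a decomposable policy whose expected earnings from each arm $i$ are at least $V(\Pp_i)/768$. It uses the $\Pp_i$ as black boxes, with polynomial overhead.
\end{theorem}

We first reduce the number of occasions on which an arm can be made to wait.

\begin{definition}
Let $L=\lfloor\log_2H\rfloor$. For $0\le a\le L$, {\em batch} $a$ consists of the $2^a$ plays numbered $2^a,\dots,2^{a+1}-1$. A {\em doubling policy} makes no other plays, and launches all plays of batch $a$ at a single step $\tau_a$. We put $\tau_a=\infty$ if the batch is never launched.
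\end{definition}

A doubling policy makes at most $2H-1\le T$ plays. If batches were launched at fixed play counts, the load at a single step could grow by a large factor. Randomizing the counts prevents this.

\begin{lemma}
\label{lem:double}
For every single-arm policy $\Pp$ there is a doubling policy $\Pp'$ with $x(\Pp',t)\le2x(\Pp,t)$ for all $t$, which makes each of the first $H$ plays no later than $\Pp$ does. In particular $V(\Pp')\ge V(\Pp)$.
\end{lemma}
\begin{proof}
Let $m_0=1$, and for $a\ge1$ draw $m_a$ uniformly from $\{2^{a-1}+1,\dots,2^a\}$. Simulate $\Pp$ on the same tape, and launch batch $a$ when $\Pp$ makes play $m_a$. Every play in batch $a$ has index at least $m_a$, so it is made no later than $\Pp$ makes it. Its messages can therefore be stored and handed to $\Pp$ when $\Pp$ expects them. The run of $\Pp$ is independent of the $m_a$, so
\[ x(\Pp',t)=\sum_m\Pr[t_m=t]\sum_a2^a\Pr[m_a=m]\le2x(\Pp,t). \qedhere \]
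\end{proof}

The policy for Theorem~\ref{thm:sched} is shown in Figure~\ref{fig:queue}.

\begin{figure}[htbp]
\centerline{\framebox{\small
\begin{minipage}{5.9in}
Apply Lemma~\ref{lem:double} to each $\Pp_i$. Each arm independently follows the resulting policy with probability $1/192$, and otherwise makes no plays. Give each arm a {\em local clock}, initially $0$, and an empty first-in first-out {\em backlog}. In every step:
\begin{enumerate}
\item Each arm whose local clock shows a new value $t$ executes step $t$ of its policy, using only the messages due by local time $t$. The plays it launches join its backlog.
\item Among the arms with a nonempty backlog, play one whose next play is in the lowest numbered batch, breaking ties by arm index. The other such arms are {\em blocked}.
\item Each arm whose backlog is now empty advances its local clock by one.
\end{enumerate}
\end{minipage}}}
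\caption{\label{fig:queue}The policy {\bf Queue}.}
\end{figure}

A local clock never advances faster than real time, so every message has arrived when it is due. For the analysis we let {\bf Queue} continue past the horizon until all launched plays have been made.

The {\em seed} of an arm consists of its parameter, its tape and all its coins. Seeds are independent, and together they determine the execution. The local launch times $\tau_{ia}$ depend only on the seed of arm $i$. By construction,
\begin{equation}
\label{eq:load}
\sum_j\sum_c2^c\Pr[\tau_{jc}=t]\le\lambda:=\frac1{96}\qquad\text{for all }t.
\end{equation}

Say that arm $i$ is {\em on batch $a$} if the first play in its backlog belongs to that batch. Let $w_{ia}$ be the number of steps in which $i$ is blocked while on one of the batches $0,\dots,a$. Put $y_{ia}=2+w_{ia}/2^a$. A local clock stands still only in steps where the arm is blocked or is played. This has two consequences.
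\begin{itemize}
\item[(A)] If play $m$ is in batch $a$, it is made by real step $\tau_{ia}+(m-1)+w_{ia}$.
\item[(B)] Every real step in which $i$ is on batch $a$ lies in $[\tau_{ia},\ \tau_{ia}+2^ay_{ia}-2]$.
\end{itemize}

The value of an arm may come entirely from very rare seeds, so we must bound its waiting time for each seed. That waiting time depends on how late a second arm is, given both seeds. This in turn depends on a third arm, and so on. The next lemma handles all of these levels at once.

\begin{lemma}
\label{lem:wait}
Let $Q$ be a set of $q$ arms. Fix their seeds arbitrarily and leave the other seeds random. For all $i\in Q$, all $a$ and all $z>0$,
\[ \Pr[y_{ia}\ge z]\le(3q/z)^2. \]
Moreover, if $Q=\{i\}$ then $\E[w_{ia}]\le2^a/2$.
\end{lemma}
\begin{proof}
We prove the tail bound by downward induction on $q$. We may assume $z\ge3q$. Let $U$ be the number of steps counted by $w_{ia}$ in which the played arm is outside $Q$. Any one arm has fewer than $2^{a+1}$ plays in batches $0,\dots,a$, so $y_{ia}\le2q+U/2^a$. Thus
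\begin{equation}
\label{eq:U}
y_{ia}\ge z\quad\Longrightarrow\quad U\ge2^az/3.
\end{equation}
If $q=n$ then $U=0$ and we are done. Otherwise let $A=3(q+1)$.

Say that $(j,c)$ {\em blocks} $(i,b)$ if a play from batch $c$ of arm $j$ is made while $i$ is on batch $b$. This requires that both batches are launched and that $c\le b$. Hence
\[ U\le\sum_{b\le a}\ \sum_{j\notin Q}\ \sum_{c\le b}2^c\,\mathbf 1[(j,c)\text{ blocks }(i,b)]. \]
Consider one term, and fix the seed of $j$ as well. Both launch times are now fixed; assume that they are finite. Put $u=(|\tau_{jc}-\tau_{ib}|+2)/2^b$. Suppose that $(j,c)$ blocks $(i,b)$, so that the two intervals in (B) meet. If $\tau_{ib}\le\tau_{jc}$, this forces $y_{ib}\ge u$. Otherwise it forces $y_{jc}\ge2^{b-c}u\ge u$. The fixed seeds determine which case applies. The induction hypothesis for $Q\cup\{j\}$ bounds the probability of that event by $A^2/u^2$, and the probability of $y_{ia}\ge z$ by $A^2/z^2$. So
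\begin{equation}
\label{eq:pair}
\Pr\big[(j,c)\text{ blocks }(i,b)\text{ and }y_{ia}\ge z\ \big|\ \text{seed of }j\big]\le\frac{A^2}{\max\{z,u\}^2}.
\end{equation}
The right side depends on the seed of $j$ only through $\tau_{jc}$. Averaging over this seed and using~\eqref{eq:load},
\begin{align}
\E\big[U\,\mathbf 1[y_{ia}\ge z]\big]
&\le\lambda\sum_{b\le a}\ \sum_{d\in\mathbb Z}\frac{A^2}{\max\{z,(|d|+2)/2^b\}^2}\notag\\
&\le\lambda\sum_{b\le a}2^{b+1}\int_0^\infty\frac{A^2\,du}{\max\{z,u\}^2}
\ \le\ \frac{8\lambda\,2^aA^2}{z}.\label{eq:sum}
\end{align}
Together with~\eqref{eq:U}, this gives
\[ \Pr[y_{ia}\ge z]\le\frac{24\lambda A^2}{z^2}=\frac{9(q+1)^2}{4z^2}\le\frac{9q^2}{z^2}, \]
which completes the induction.

Now let $Q=\{i\}$, so that $w_{ia}=U$. By the tail bound for two arms, the conditional probability that $(j,c)$ blocks $(i,b)$ is at most $\min\{1,36/u^2\}$. This equals the right side of~\eqref{eq:pair} with $z=A=6$. The summation in~\eqref{eq:sum} therefore gives $\E[w_{ia}]\le48\lambda2^a=2^a/2$.
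\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sched}]
Fix a seed of arm $i$ for which the arm participates and its doubling policy has $K\ge1$ timely plays. Let play $K$ lie in batch $a$. By Lemma~\ref{lem:wait} and Markov's inequality, with probability at least $1/2$ we have $w_{ia}\le2^a-1\le K-1$. By (A), play $K$ is then made by real step $\tau_{ia}+2(K-1)\le T-1$.

So the number $N_i$ of plays made within the horizon satisfies $\E\,h(\theta_i,N_i)\ge\frac12\cdot\frac1{192}V(\Pp_i)$. Lemma~\ref{lem:decouple} loses a further factor of $2$.
\end{proof}

\subsection{Decomposable Policies under Stationary Feedback}
\label{sec:decomp}

\begin{theorem}
\label{thm:decomp}
Under any stationary feedback, for every policy there is a decomposable policy that earns in expectation at least $1/4608$ as much from every arm.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:sched} to the solution given by Lemma~\ref{lem:relax}.
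\end{proof}

The proof applies verbatim, to the same decomposable policy, if timeliness is defined using any $T'\le T$. So the guarantee holds on every initial segment of the horizon. By averaging, it also holds under any nonincreasing sequence of discount weights.

\paragraph{Why long delays are different.}
Let $T=r^2$ with $r$ even, and take $T$ arms without budgets. Each arm is {\em good} with probability $p=T^{-2}$, in which case it always pays $1$. Otherwise it always pays $0$. Every delay equals $T-r$.

Only the first $r$ plays are reported within the horizon, and only the last $r$ steps can use them. Hence $OPT\le pT+pr^2=2pT$. The relaxation of~\cite{GMP} bounds only the expected total number of plays. It can test $T/2$ arms at step $0$ and play each good one in the last $r$ steps, for a reward of at least $pTr/2$. Its gap is therefore at least $\sqrt T/4$.

With horizon $(1+\eps)T$, a real policy can test $\eps T/2$ arms, wait for the results, and play a good arm $\eps T/2$ times. It earns $\Omega(\eps^2pT^2)=\Omega(\eps^2T)\cdot OPT$. So a guarantee that relaxes the horizon gives no constant factor for the original problem.

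\section{Multi-armed Bandits with Arbitrary Delays}
\label{sec:alg}

\begin{theorem}
\label{thm:main}
Suppose that each arm has either independent delays, or delayed conversions with $\theta_i\le1/2$. For arbitrary priors, budgets and delay distributions, a decomposable policy with expected earnings $\Omega(OPT)$ can be computed in polynomial time. The implied constant is absolute.
\end{theorem}

By Lemma~\ref{lem:relax} and Theorem~\ref{thm:sched}, it suffices to find a feasible solution of value $\Omega(LP)$. The state of a doubling policy includes the reports received from each batch and the launch time of each batch. Each of these has $T^{\Theta(\log T)}$ possibilities. Step 1 removes the first from the state, and Step 2 compresses the second. Step 3 solves the single-arm problem with prices on the steps, and Step 4 adjusts the prices.

\subsection{Step 1: Poisson Feedback}
Put $\nu=1$ for independent delays and $\nu=\theta$ for conversions. In both models, a play is reported by age $s$ with probability $\nu F(s)$. Define the {\em exposure} of a single-arm policy at step $t$ as
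\[ \Phi(t)=\sum_mF(t-t_m). \]
It is nondecreasing in $t$ and is determined by the plays made before step $t$.

\begin{definition}
In the model $\Pois(\kappa)$ there is, given $\theta$, a Poisson process $\Pi$ of rate $\nu$ on $[0,\infty)$. In place of messages, at step $t$ the policy sees $\Pi\cap[0,\kappa\Phi(t)]$. For independent delays there are also outcomes $Y_1,Y_2,\dots$, i.i.d.\ given $\theta$ and independent of $\Pi$. A policy that sees $k$ points also sees the first $\min\{k,H-1\}$ outcomes. Values and loads are defined as before.
\end{definition}

In this model it is irrelevant which batch produced a report. We show that it is equivalent to the true model up to constants.

For conversions we use a theorem of Nacu and Peres~\cite{NP}. Let $I\subset(0,1)$ be a closed interval and let $g:I\to(0,1)$ be real analytic. Then there is a procedure that tosses a coin of unknown bias $p\in I$ and outputs a bit of bias exactly $g(p)$, and whose number of tosses has exponential tails. The tail bound can be taken uniform over $I$. This follows by compactness, since for any $\eta>0$ a small enough change in $p$ changes the probability of each string of $k$ tosses by a factor of at most $(1+\eta)^k$. The procedure is used only in the analysis.

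\begin{lemma}
\label{lem:poisson}
There is an absolute constant $\kappa$ with the following properties.
\begin{enumerate}
\item[(i)] For every doubling policy $\Pp$ in the true model, there is a doubling policy $\Pp'$ in $\Pois(\kappa)$ with $V(\Pp')\ge\frac34V(\Pp)$ and $x(\Pp',t)\le x(\Pp,t)$ for all $t$.
\item[(ii)] Every policy $\Pp$ in $\Pois(2\kappa)$ can be efficiently simulated by a policy $\Pp'$ in the true model with $V(\Pp')\ge V(\Pp)$ and $x(\Pp',t)=(1+2\kappa)\,x(\Pp,t)$ for all $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with (ii). Replace each play of $\Pp$ by $1+M$ plays, where $M$ is Poisson with mean $2\kappa$ and is hidden from $\Pp$. Listen only to the $M$ extra plays. Given $\theta$, the numbers of these reported at the various ages $s$ are independent Poisson variables, with means $2\kappa\nu(F(s)-F(s-1))$. So, given $\theta$ and all that $\Pp$ has seen, the number of new reports at step $t$ is Poisson with mean $2\kappa\nu(\Phi(t)-\Phi(t-1))$. Scatter this many points uniformly in $(2\kappa\Phi(t-1),2\kappa\Phi(t)]$, and use the reported outcomes as the $Y_k$. This reproduces $\Pois(2\kappa)$. The $m$-th play of $\Pp'$ is no later than the $m$-th play of $\Pp$, so the value does not fall.

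For (i), describe the true model as follows. Each play has a threshold $Z\in[0,1]\cup\{\infty\}$, with $\Pr[Z\le z\mid\theta]=\nu z$ for $z\le1$. It is reported at the first age $s$ with $F(s)\ge Z$. For independent delays the thresholds are independent of the outcomes, so we may give the $k$-th report the outcome $Y_k$. At most $H-1$ plays precede the last launch. It is thus enough to generate the thresholds from $\Pi$, using a distinct point of $\Pi$ for each report.

\smallskip\noindent{\em Generating a threshold.} Suppose for now that all of $\Pi$ is visible. We read it from left to right and never reuse a stretch. Call $F(\text{age})$ the {\em level} of a play. When the level of an unreported play rises by $\Delta$, read a stretch of length $4\Delta$ and shrink it by a factor of $4$. This places {\em candidates} at rate $4\nu$ on the play's level axis. Accept a candidate at $z$ with probability $1/(4(1-\nu z))$, and let $Z$ be the first accepted candidate. While $\nu z\le1/2$, this probability lies in $[\frac14,\frac12]$, and
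\[ \Pr[Z>z\mid\theta]=\exp\Big(-\int_0^z\frac{\nu\,du}{1-\nu u}\Big)=1-\nu z, \]
as required.

For independent delays, acceptance needs only a private coin. If the level reaches $1/2$ with no acceptance, draw $Z$ privately and uniformly from $[\frac12,1]$. Then read $\Pi$ up to its next point, which is reserved for this play. The extra length $\ell$ is exponential with mean $1$ and independent of $Z$. Put $W=4+2\ell$ in this case, and $W=4$ otherwise.

For conversions, $\nu z\le1/2$ on all of $[0,1]$, but $\nu$ is unknown. For a candidate at $z$, define a toss to be heads if a fresh stretch of length $z$ is empty and a private fair coin shows heads. Its bias is $p=e^{-\nu z}/2\in[0.3,0.5]$. The acceptance probability equals $g(p)=1/(4+4\ln(2p))$, so the Nacu--Peres procedure generates the decision. Let $W$ be $4$ plus the total number of tosses used for candidates up to $\min\{Z,1\}$.

\smallskip\noindent{\em Bounding the length read.} In both models, a play at level $z$ has consumed a length of at most $Wz$. By the strong Markov property, the run has the same law as if each play read its own independent Poisson process. In that description the pairs $(Z_m,W_m)$ are i.i.d.\ given $\theta$.

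Also $\E[W^2\mid\theta,Z]\le C^2$ for an absolute constant $C$. This is clear for independent delays. For conversions, given $\theta$ and $Z$, there is at most one accepted candidate, and the rejected ones form a Poisson process of total mass at most $2$. Each run of the Nacu--Peres procedure is conditioned only on its output, which has probability at least $1/4$. So each run still has uniformly exponential tails.

Condition on $\theta$, the thresholds, the outcomes and the coins of $\Pp$. This fixes the run of $\Pp$ and leaves the $W_m$ independent. By Chebyshev's inequality,
\[ \Pr\Big[\sum_{m\le2^j}W_m>4C\,2^j\Big]\le\frac{2^{-j}}9\qquad(j\ge0). \]
Let $\kappa=8C$. With conditional probability at least $3/4$ we then have $\sum_{m\le k}W_m\le\kappa k$ for all $k$. Since $F(t-t_m)$ is nonincreasing in $m$, summation by parts gives
\[ \sum_mW_mF(t-t_m)\le\kappa\,\Phi(t)\qquad\text{for all }t. \]
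On this event the simulation reads only the part of $\Pi$ that is visible in $\Pois(\kappa)$. Let $\Pp'$ run the simulation, and quit if it ever needs to read further. Its plays are a prefix of those of $\Pp$. With conditional probability at least $3/4$, they are all of them.
\end{proof}

\subsection{Step 2: Polynomially Many Schedules}
Fix prices $p_0,\dots,p_{T-1}$ in an interval $[p_*,Rp_*]$ with $p_*>0$, and define
\[ \cost(\Pp)=\sum_tp_t\,x(\Pp,t). \]
Let $\mu=\E\,h(\theta,1)$, and let $\eps\in(0,1)$ be a parameter. Let $G$ consist of $0$ and the numbers $\eps,2\eps,4\eps,\dots$ that are at most $T$. Write $[\phi]$ for the largest element of $G$ that is at most $\phi$.

\begin{definition}
A {\em code} is a sequence of at most $L+1$ pairs $(g_a,e_a)$, where $g_a\in G$ and $e_a\in\{0,\dots,\lceil\log_2R\rceil\}$, such that $g_a\ge g_{a-1}$ and $e_a\ge e_{a-1}-2$. Its {\em schedule} $(\sigma_a)$ is defined as follows. Put $\sigma_{-1}=0$, and let $\sigma_a$ be the first step $t\ge\sigma_{a-1}$ with
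\begin{equation}
\label{eq:code}
\sum_{b<a}2^bF(t-\sigma_b)\ge g_a\qquad\text{and}\qquad p_t\le2^{e_a}p_*.
\end{equation}
Let $\Tt$ be the set of schedules of those codes for which all these steps exist.
\end{definition}

The set $\Tt$ is closed under taking prefixes. Both $g_a$ and $e_a+2a$ are nondecreasing sequences, with values in sets of size $O(\log(RT/\eps))$. An ordered set of size $s$ has at most $2^{s+L+1}$ nondecreasing sequences of length at most $L+1$. So there are $(RT/\eps)^{O(1)}$ codes, and $\Tt$ can be listed in that much time.

\begin{lemma}
\label{lem:code}
For every doubling policy $\Pp$ in $\Pois(\kappa)$ there is a doubling policy $\Pp'$ in $\Pois(2\kappa)$ whose sequence of launch times always lies in $\Tt$, with
\[ V(\Pp')\ge V(\Pp)-\kappa\eps T\mu\qquad\text{and}\qquad\cost(\Pp')\le4\,\cost(\Pp). \]
\end{lemma}
\begin{proof}
We first discard very early points. With probability $e^{-\kappa\eps}$, the policy $\Pp^0$ runs $\Pp$ on $\Pi$ with the points in $[0,\kappa\eps]$ deleted. Otherwise it makes no plays. For every $\theta$, the interval $[0,\kappa\eps]$ is empty with probability at least $e^{-\kappa\eps}$. So, given $\theta$, the run of $\Pp$ is a mixture in which the run on the deleted process has weight $e^{-\kappa\eps}$. Since $h(\theta,K)\le Th(\theta,1)$, it follows that $\cost(\Pp^0)\le\cost(\Pp)$ and $V(\Pp^0)\ge V(\Pp)-\kappa\eps T\mu$.

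Let $\tau_a$ and $\Phi$ be the launch times and exposure of $\Pp^0$. For each launched batch put
\[ g_a=[\Phi(\tau_a)],\qquad e_a=\max\big\{\lceil\log_2(p_{\tau_a}/p_*)\rceil,\ e_{a-1}-2\big\}, \]
where $e_{-1}=0$. This is a code. Let $\Pp'$ launch batch $a$ at the step $\sigma_a$ of its schedule.

\smallskip\noindent{\em Value.} If $\sigma_b\le\tau_b$ for all $b<a$, then $\tau_a\ge\sigma_{a-1}$ and $t=\tau_a$ satisfies~\eqref{eq:code}. By induction, $\sigma_a$ exists and $\sigma_a\le\tau_a$. Hence $V(\Pp')\ge V(\Pp^0)$.

\smallskip\noindent{\em Cost.} We have $p_{\sigma_a}\le2^{e_a}p_*\le2\sum_{b\le a}4^{b-a}p_{\tau_b}$. So on every run,
\[ \sum_a2^ap_{\sigma_a}\le2\sum_b2^bp_{\tau_b}\sum_{a\ge b}2^{b-a}\le4\sum_b2^bp_{\tau_b}. \]

\smallskip\noindent{\em Information.} It remains to check that $\Pp'$ can tell when to launch. It draws the coins of $\Pp^0$ in advance. Let $\Phi'(t)$ be its own exposure at step $t$, and put $\phi=\max\{\eps,2[\Phi'(t)]\}$. Since $\Pp'$ sees $\Pi$ up to $2\kappa\Phi'(t)$, it knows the deleted process on $[0,\kappa\phi]$, along with the corresponding outcomes. It can therefore simulate $\Pp^0$ through every step $s$ with $\Phi(s)<\phi$, including steps $s>t$. The launches in those steps are exactly the ones with $g_a\le\Phi'(t)$, and $\Pp'$ learns their $e_a$. For its next unlaunched batch $a$, the sum in~\eqref{eq:code} equals $\Phi'(t)$. So $\Pp'$ can decide whether $\sigma_a=t$.
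\end{proof}

\subsection{Step 3: The Single-arm Problem with Prices}
Set $\eps=1/(4(\kappa+1)nT)$. Let $\Cc$ be the class of doubling policies in $\Pois(2\kappa)$ whose launch times always lie in $\Tt$, and which quit once they have seen more than $2\kappa T/\eps$ points. This class depends on the arm and on the prices.

\begin{lemma}
\label{lem:oracle}
For every single-arm policy $\Pp$ in the true model, some $\Pp'\in\Cc$ satisfies
\[ V(\Pp')\ge\tfrac34V(\Pp)-\frac{\mu}{4n}\qquad\text{and}\qquad\cost(\Pp')\le8\,\cost(\Pp). \]
For any $\alpha\ge0$, a maximizer of $\alpha V-\cost$ over $\Cc$ can be computed, with its value and loads, in time polynomial in the input and $R$.
\end{lemma}
\begin{proof}
Apply Lemmas~\ref{lem:double}, \ref{lem:poisson}(i) and~\ref{lem:code} in turn. Exposure never exceeds $T$, so by Markov's inequality the limit on points is exceeded with probability at most $\eps$, for every $\theta$. Quitting at that moment loses at most $\eps T\mu$. The total additive loss is $(\kappa+1)\eps T\mu=\mu/(4n)$.

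For the optimization we use a Markov decision process. Its state consists of the step $t$, the schedule $\sigma\in\Tt$ launched so far, the number $k$ of points seen and, for independent delays, the posterior state $u\in\Ss_i$ of the visible outcomes. A transition that exceeds the limit on $k$ ends the process. There are polynomially many states.

The pair $(t,\sigma)$ determines $\Phi(t)$. For independent delays the posterior is given by $u$. For conversions it is the prior reweighted by $\theta^ke^{-2\kappa\theta\Phi(t)}$. An action appends zero or more launches at step $t$, staying within $\Tt$, and pays for them. The number of new points is then Poisson with mean $2\kappa\nu(\Phi(t+1)-\Phi(t))$. So the state is sufficient and the transitions are computable.

On termination, $\sigma$ determines $K$, and the payoff is $\alpha$ times the posterior mean of $h(\theta,K)$. For conversions this is a finite binomial sum. For independent delays it is the expected capped reward of $K$ further outcomes starting from $u$. This can be read from the DAG, since $(H-1)+K\le T$. Backward induction gives an optimal policy, and a forward pass gives its value and loads.
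\end{proof}

\subsection{Step 4: Solving the LP Relaxation}
We finish with the multiplicative weights method for packing problems~\cite{PST}. Let $\mu^*=\max_i\mu_i$, which we may assume is positive. A single play at step $0$ is timely, so $\mu^*\le LP\le nT\mu^*$.

\begin{lemma}
\label{lem:mw}
Given $0<v\le LP/4$, we can compute in polynomial time policies $\{\Pp_i\}$ in $\Pois(2\kappa)$ with total value $v$ and with total load at most $25$ at every step.
\end{lemma}
\begin{proof}
Given a probability vector $(\pi_t)$ on the steps, set $p_t=\frac v{16}(\pi_t+\frac1T)$. These prices sum to $v/8$, and we may take $R=T+1$. For each arm, maximize $V-\cost$ over $\Cc$. Comparing with any feasible solution of the relaxation through Lemma~\ref{lem:oracle}, the maximizers satisfy
\begin{equation}
\label{eq:test}
\sum_i\big(V(\Pp_i)-\cost(\Pp_i)\big)\ \ge\ \tfrac34LP-\tfrac14\mu^*-8\sum_tp_t\ \ge\ v.
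\end{equation}
Let each arm follow its maximizer with probability $v/\sum_iV(\Pp_i)$, and otherwise make no plays. The total value is now $v$ and the total cost is at most $v$. So the total loads $x_t$ satisfy $\sum_t\pi_tx_t\le16$ and $x_t\le16T$.

Start with weight $1$ on each step. In each of $J=\lceil16T\log_2(2T)\rceil$ rounds, take $\pi$ proportional to the weights, compute the solution above, and multiply the weight of step $t$ by $1+x_t/(16T)$. The total weight grows by a factor of at most $1+1/T$ per round. Since $1+s\ge2^s$ on $[0,1]$, the average load $\bar x_t$ over the rounds satisfies
\[ 2^{J\bar x_t/(16T)}\le Te^{J/T}. \]
Hence $\bar x_t\le1+16\log_2e\le25$. Let each arm independently use its policy from a uniformly random round.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the procedure of Lemma~\ref{lem:mw} for $v=\mu^*/4,\ \mu^*/2,\ \mu^*,\dots$ up to $nT\mu^*$. Keep the largest $v$ for which the left side of~\eqref{eq:test} is at least $v$ in every round. Then $v\ge LP/8$, and the conclusion of the lemma holds for this $v$.

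Move the policies to the true model by Lemma~\ref{lem:poisson}(ii). Let each arm follow its policy with probability $1/(25(1+2\kappa))$. This is a feasible solution of value $\Omega(LP)$. By Theorem~\ref{thm:sched} and Lemma~\ref{lem:relax}, the policy {\bf Queue} applied to it earns $\Omega(OPT)$.
\end{proof}

\paragraph{Outcome-dependent delays.}
Suppose that each arm has at most $d$ outcomes, each with its own delay distribution. This includes conversions with unrestricted $\theta_i$. Take as the state of a doubling policy the step, the launch times, and the number of reports of each outcome from each batch. The exact report times contribute a likelihood factor that does not involve $\theta$. So this state determines the posterior and the law of future reports.

There are $T^{O(d\log T)}$ states, and backward induction maximizes $V-\cost$ over all doubling policies in the true model. By Lemma~\ref{lem:double}, the maximizers satisfy~\eqref{eq:test}. Step 4 then gives an $O(1)$ approximation in time $T^{O(d\log T)}$ times a polynomial. We do not know whether polynomial time suffices in this generality.

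\appendix

\section{Budgeted Allocation with Arbitrary Delays}
\label{sec:alloc}
In the budgeted allocation problem of~\cite{GMP}, impressions of type $j$ arrive a known number $T_j$ of times, in an order that is independent of the outcomes. There is an independent arm $(i,j)$ for each bidder $i$ and type $j$. Its delays are counted in arrivals of type $j$. Bidder $i$ pays the total reward of all her arms, capped at a finite budget $B_i$.

\begin{theorem}
If every arm is of one of the two kinds in Theorem~\ref{thm:main}, then budgeted allocation has a polynomial time $O(1)$ approximation, for arbitrary delay distributions.
\end{theorem}
\begin{proof}
Define the value of a policy for arm $(i,j)$ using the cap $B_i$ and the horizon $T_j$. Let $LP'$ be the supremum of $\sum_{i,j}V(\Pp_{ij})$ subject to
\[ \sum_ix(\Pp_{ij},t)\le1\quad\text{for all }j,t,\qquad\qquad\sum_jV(\Pp_{ij})/B_i\le1\quad\text{for all }i. \]
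Project any policy onto the arms as in Lemma~\ref{lem:relax}. Bidder $i$ pays at most $\min\{B_i,6\sum_jV(\Pp_{ij})\}$ in expectation. If her budget constraint is violated, let her arms participate with the probability that makes it tight. This shows that $OPT\le6\,LP'$.

Let $n'$ be the number of arms and $M$ the number of constraints. Use Step 3 with $n'$ in place of $n$. Run Step 4 on all $M$ constraints, with $M$ in place of $T$. If the budget constraint of bidder $i$ has price $\rho_i$, maximize $\alpha_iV-\cost$ for her arms, where $\alpha_i=(1-\rho_i/B_i)^+$. Make no plays if $\alpha_i=0$. By Lemma~\ref{lem:oracle}, for every policy $\Pp$ for arm $(i,j)$ this maximum is at least
\[ \tfrac34V(\Pp)-\frac{\mu_{ij}}{4n'}-8\big(\cost(\Pp)+\rho_iV(\Pp)/B_i\big). \]
Also $LP'\ge\max_{i,j}\mu_{ij}$, because $\mu_{ij}\le B_i$. So~\eqref{eq:test} holds with the budget prices included in the cost, and we obtain a feasible solution of value $\Omega(LP')$.

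Run {\bf Queue} separately for each type. Let $Z_{ij}$ be the reward of arm $(i,j)$ capped at $B_i$, so that $\E Z_{ij}\ge V(\Pp_{ij})/768$. For fixed $i$ these variables are independent. Therefore
\[ \E\min\Big\{B_i,\sum_jZ_{ij}\Big\}\ \ge\ B_i\Big(1-\prod_j\Big(1-\frac{\E Z_{ij}}{B_i}\Big)\Big)\ \ge\ \Big(1-\frac1e\Big)\min\Big\{B_i,\sum_j\E Z_{ij}\Big\}. \]
By the budget constraint, the right side is $\Omega(\sum_jV(\Pp_{ij}))$. Summing over the bidders proves the theorem.
\end{proof}

\end{document}
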